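# Non-Stationary Limits and Tower Lower Bounds for the EM Relaxed Method for Privacy Funnel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Alternating Expectation Minimization (AEM) algorithm of Chen et al. computes the privacy funnel by closed-form iterations, and was stated to converge to a stationary point. We show that this guarantee fails in general, and that even successful runs admit no elementary bound on their length. First, for a ternary source, a binary output and one particular disclosure threshold, AEM converges from an open set of strictly positive starts to a non-stationary point. The other two results concern AEM in exact arithmetic, with its multiplier set to zero when the relaxed constraint is slack. For a source with $4k+6$ letters and a constructed start, the leakage eventually falls below $2^{-k}$. Before that, it exceeds $1/10$ nat for a number of iterations that is at least a tower of twos of height $2^k$. For a source with $2d+2$ letters, we draw the start uniformly from the feasible binary mechanisms that respect a sign symmetry. The leakage tends to zero almost surely, but with probability $1-o(1)$ it needs a tower of height $\lfloor d^{1/3}\rfloor$ to fall below $d^{-8}/4$.

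## I. Introduction

Releasing data $X$ usually reveals something about a correlated secret $S$. The privacy funnel (PF) [1] asks for the least revealing release $Y$ at a prescribed level of disclosure:
$$\min_{P_{Y|X}} I(S;Y)\quad\text{s.t.}\quad I(X;Y)\ge R,\tag{1}$$
where $S-X-Y$ is a Markov chain. The feasible set is not convex, and practical solvers are local. They include greedy merging [1], Douglas–Rachford splitting [2] and a difference-of-convex method [3].

Chen, Ye, Wu, Wu, Wu and Zhang [4] relax (1) in the manner of the EM algorithm and minimize one block of variables at a time. Their AEM algorithm keeps every iterate feasible and never increases the leakage. Theorem 2 of [4] asserts convergence to a stationary point, in the sense of the Karush–Kuhn–Tucker (KKT) conditions. It gives no rate, and it is natural to ask whether one can be added.

Several limitations of related methods are known. Bruno and Vaccaro [5] prove that approximating (1) within an additive error of order $|\mathcal X|^{-2}$ is NP-hard. Hardness of the problem cannot force more than exponential time, since a grid search solves (1) to a given tolerance in objective and constraint. Chen, Li and So [6] show that mirror descent can stay near a non-stationary boundary point for any prescribed finite time. Du et al. [7] chain saddle points so that each multiplies the running time of gradient descent, which gives an exponential bound. Anagnostides et al. [8] obtain exponential and doubly exponential bounds for follow-the-regularized-leader in potential games. Finally, convergence proofs for methods that linearize a nonconvex constraint normally assume a constraint qualification [9]. None of these works analyzes AEM, and we know of no earlier iteration lower bound for it.

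We first show that a failure of constraint qualification can attract an open set of AEM trajectories. This refutes Theorem 2 of [4] as a statement about general feasible starts (Theorem 1). We then give runs that do succeed, but only after a tower of iterations. The height of the tower is exponential in the alphabet size for a constructed start (Theorem 2), and polynomial for a random symmetric start (Theorem 3).

The plateaus in these runs are of the kind studied in [6], and the idea of chaining delays comes from [7], [8]. The new ingredient is the effect of the multiplier $\lambda$. AEM multiplies log-odds by $1+\lambda$, while in our examples the objective shifts them by a bounded amount per step. We use this to make each delay exponential in the entire preceding running time.

## II. Problem Formulation

Logarithms are natural and $R>0$. We identify a mechanism with the joint law $u_{xy}=P_{X,Y}(x,y)$ and write
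$$r_y=P_Y(y),\qquad w_{xy}=P_{X|Y}(x|y),\qquad v_{sy}=P_{S|Y}(s|y).$$
Its leakage is $f(u)=I(S;Y)$ and its disclosure is $I(u)=I(X;Y)$. Both are convex in $u$.

After the auxiliary variables are eliminated, one iteration of [4, Algorithm 1] reads
$$u^+_{xy}\ \propto\ u_{xy}\,w_{xy}^{\lambda}\exp\Big(-\sum_sP(s|x)\log v_{sy}\Big),\tag{2}$$
with row $x$ normalized to sum to $P_X(x)$. This update cannot revive a zero entry, so we always take a strictly positive feasible start. Define the linear functions
$$L_u(u')=\sum_{x,y}u'_{xy}\log\frac{w_{xy}}{P_X(x)},\qquad F_u(u')=\sum_{x,y,s}u'_{xy}P(s|x)\log\frac{v_{sy}}{P_S(s)}.$$

The relaxed constraint of [4] is $G(\lambda):=L_u(u^+)-R\ge0$. Its multiplier is restricted there to $\lambda\ge0$ and is computed as the root of $G$. If $G(0)>0$ there is no nonnegative root, and complementary slackness requires $\lambda=0$. **Accordingly, $\lambda$ is always the least nonnegative number with $G(\lambda)\ge0$.** This is the exact block minimization of the relaxed problem. Theorem 1 does not depend on how the case $G(0)>0$ is handled, whereas Theorems 2 and 3 do.

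The derivative $G'$ is an average of variances of $\log w_{xy}$ over $y$, and it is positive because $I(u)>0$. Also $G(\infty)>I(u)-R\ge0$. Hence $\lambda$ exists and depends continuously on $(P_{S,X},R,u)$.

Let $\lambda_n$ be the multiplier that produces $u^{(n)}$, and put $f_n=f(u^{(n)})$. Step $n$ is *active* if $\lambda_n>0$. For a normalizing constant $A_0>0$, define the *gain* and the *clock* by
$$A_n=A_0\prod_{l=1}^n(1+\lambda_l),\qquad \tau_n=\sum_{l=1}^n\frac1{A_l}.$$
Part (b) below is a form of the descent estimate of [4] that also covers inactive steps.

**Lemma 1.** *Let $u^\circ$ be a mechanism with $Y$ independent of $X$.*

*(a) The segment from $u^{(n)}$ to $u^{(n+1)}$ is feasible.*

*(b) $f_{n+1}+D(u^{(n)}\Vert u^{(n+1)})\le f_n$. In particular, $u^{(n+1)}-u^{(n)}\to0$.*

*(c) $f_n\tau_n\le\big(D(u^\circ\Vert u^{(0)})+R\big)/A_0$.*

*Proof.* We have $I(u')-L_u(u')=\sum_yr'_yD(w'_y\Vert w_y)$ and $f(u')-F_u(u')=\sum_yr'_yD(v'_y\Vert v_y)$. The chain rule and data processing give
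$$0\le I(u')-L_u(u')\le D(u'\Vert u),\qquad 0\le f(u')-F_u(u')\le D(u'\Vert u).\tag{3}$$
Since $L_u\ge R$ at both $u$ and $u^+$, part (a) follows.

Take logarithms in (2) and sum against $u'-u^+$, whose row sums vanish. Using $\lambda L_u(u^+)=\lambda R$, we obtain the three-point identity
$$F_u(u^+)+D(u^+\Vert u)+D(u'\Vert u^+)=F_u(u')+D(u'\Vert u)+\lambda\big(R-L_u(u')\big).$$
By (3),
$$f(u^+)+D(u'\Vert u^+)\le f(u')+D(u'\Vert u)+\lambda\big(R-L_u(u')\big).$$
The choice $u'=u$ and Pinsker's inequality give (b).

For $u'=u^\circ$ we have $f(u^\circ)=0$ and $-L_u(u^\circ)\le D(u^\circ\Vert u)$. Thus $\Phi_n=D(u^\circ\Vert u^{(n)})+R$ satisfies $f_{n+1}+\Phi_{n+1}\le(1+\lambda_{n+1})\Phi_n$. Dividing by $A_{n+1}$, summing, and using the monotonicity of $f_n$ gives (c). ∎

## III. A Non-Stationary Limit

### A. The Counterexample

Let $S$ and $Y$ take values in $\{0,1\}$, and set
$$P_X=\big(\tfrac14,\tfrac12,\tfrac14\big),\qquad P(S=1|X=\cdot)=\big(\tfrac34,\tfrac38,\tfrac12\big),\qquad R=\tfrac12\log2 .$$
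We describe a mechanism by $t=(t_1,t_2,t_3)$, where $t_x=P(Y=1|X=x)$.

**Theorem 1.** *For this instance there is a nonempty open set of strictly positive feasible starts from which every step is active, $\lambda_n\to\infty$, and AEM converges to $t^\star=(1,\frac12,0)$. The point $t^\star$ is not a KKT point. The segment from $t^\star$ to $(1,1,0)$ is feasible, and along it the leakage has negative initial slope and decreases to zero.*

*Proof.* Let $H_b$ be the binary entropy. On the edge $(1,t_2,0)$,
$$I=H_b\big(\tfrac14+\tfrac{t_2}2\big)-\tfrac12H_b(t_2)\ge R$$
by concavity, with equality only at $t_2=\frac12$. For every mechanism, $\operatorname{Cov}(S,Y)=(t_1-t_2)/16$. So on this edge the convex function $f$ vanishes only at $t_2=1$, and it has negative slope for $t_2<1$.

Let $\ell_x=\log\frac{t_x}{1-t_x}$ and $\bar\ell=\log(r_1/r_0)$. Then (2) becomes
$$\ell_x^+=\ell_x+\lambda(\ell_x-\bar\ell)-\gamma_x,\qquad \gamma_x=\sum_sP(s|x)\log\frac{v_{s1}}{v_{s0}},\tag{4}$$
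where $|\gamma_x|\le\log\frac52<1$. At $t^\star$ we have $\ell_2=\bar\ell=0$ and $\gamma_2=-\frac14\log\frac97<-\frac1{20}$. The KKT equations for the two positive entries of row 2 require $\gamma_2=\lambda(\ell_2-\bar\ell)$, so they fail for every $\lambda$.

It remains to prove convergence. A strictly positive mechanism with $t_2=\frac12$ has $H(Y|X)>\frac12\log2$, and is therefore infeasible. By Lemma 1(a), AEM never reaches or crosses the plane $t_2=\frac12$.

Let $U_\eta$ be the set of strictly positive feasible mechanisms with
$$t_1>1-\eta,\qquad t_2<\tfrac12,\qquad t_3<\eta,\qquad f(t)<f(t^\star)+\eta .$$
It has nonempty interior, because it contains all positive mechanisms near an edge point with $t_2$ slightly below $\frac12$. Since $f$ is strictly decreasing on the edge, $U_\eta$ shrinks to $t^\star$ as $\eta\to0$. Fix $\eta$ so small that, throughout $U_\eta$,
$$\ell_2-\gamma_2\ge\tfrac1{20},\quad|\bar\ell-\ell_2|\le\tfrac1{20},\quad|\bar\ell|\le1,\quad\ell_1\ge3,\quad\ell_3\le-3 .$$
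For a step from $U_\eta$, the inequality $\ell_2^+<0$ forces
$$\lambda(\bar\ell-\ell_2)>\tfrac1{20}.\tag{5}$$
Thus $\lambda>1$, and (4) gives $\ell_1^+\ge\ell_1+1$ and $\ell_3^+\le\ell_3-1$. Together with Lemma 1(b), this shows that the iterates stay in $U_\eta$, with $t_1\uparrow1$ and $t_3\downarrow0$.

Since $f_n$ converges and $f$ is strictly monotone on the edge, $t_2$ converges to some $t_2^\infty$. Every step is active, so $L_{u^{(n)}}(u^{(n+1)})=R$. The two vanishing entries of $u^{(n)}$ decrease, so their terms in this sum tend to zero. Hence $I(1,t_2^\infty,0)=R$, which gives $t_2^\infty=\frac12$. Finally, (5) gives $\lambda_n\to\infty$. ∎

### B. The Exceptional Thresholds

The proof in [4] passes to the limit in the update rule, which presupposes a finite limiting multiplier. For positive channels, this can fail only at special thresholds. Call a number *critical* if it is the minimum of $I$ over some face of the polytope of mechanisms. There are finitely many critical numbers.

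**Proposition 1.** *If $P_{S|X}$ is strictly positive and $R$ is not critical, then $\lambda_n$ is bounded along every run.*

*Proof.* Suppose that $\lambda_{n+1}\to\infty$ and $u^{(n)}\to u^\star$ along a subsequence. Then also $u^{(n+1)}\to u^\star$. The $v_{sy}$ are bounded away from zero, so (2) gives
$$\frac{u^+_{xy}/u_{xy}}{u^+_{xy'}/u_{xy'}}=\Theta(1)\Big(\frac{w_{xy}}{w_{xy'}}\Big)^\lambda .$$
Hence $w^\star_{xy}=w^\star_{xy'}$ whenever $u^\star_{xy},u^\star_{xy'}>0$. The derivative of $I$ therefore vanishes along the smallest face containing $u^\star$. By convexity, $I(u^\star)$ is critical.

If $u^\star_{xy}=0$, choose $y'$ with $u^\star_{xy'}>0$. At each step of the subsequence, either $w_{xy}\ge w_{xy'}$, which is bounded below, or $u^+_{xy}=O(u_{xy})$. Since $u_{xy}\le w_{xy}\le1$, in both cases $u^+_{xy}\log w_{xy}\to0$. Thus $R=L_{u^{(n)}}(u^{(n+1)})\to I(u^\star)$, a contradiction. ∎

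## IV. AEM on a Family of Symmetric Sources

### A. Reduction to Scalar Recursions

Let $X=(i,a)$, where $a$ is a uniform sign independent of the index $i\in\{0\}\cup\mathcal I$. Index $0$, the *buffer*, has probability $\frac12$. Index $i\in\mathcal I$ has probability $p_i/2$, where $\sum_{i\in\mathcal I}p_i=1$. The secret is generated as follows, with disjoint symbols in the two cases.

- If $i=0$, then $S$ equals $a$ with probability $\kappa\in(0,\frac12)$, and is an erasure otherwise.
- If $i\in\mathcal I$, then $S=(j,b)$. The label $j$ is drawn from a fixed law $\pi$, and $b$ is a sign with conditional mean $\rho_{ji}a$, where $|\rho_{ji}|\le\frac34$.

A mechanism with $Y\in\{\pm1\}$ is *symmetric* if
$$P(y|i,a)=\tfrac12(1+y\,a\,m_i),\qquad m_i=\tanh\theta_i .$$
Put $J(m)=\log2-H_b(\frac{1+m}2)$ and $h(\theta)=\log2-J(\tanh\theta)$. The function $h$ decreases in $|\theta|$. We use the elementary bounds
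$$m^2/2\le J(m)\le m^2\log2,\qquad h(1)>0.36,\qquad h(\theta)\le2e^{-|\theta|}.$$

Write $R=\frac12(\log2-\Delta)$ with $0<\Delta<\log2$, and let $z_j=\sum_{i\in\mathcal I}p_i\rho_{ji}m_i$. The output is uniform, and $z_j$ is the mean of $bY$ given the label $j$. Therefore
$$2(I-R)=J(m_0)+\Delta-\sum_{i\in\mathcal I}p_ih(\theta_i),\tag{6}$$
$$2f=\kappa J(m_0)+\sum_j\pi_jJ(z_j).\tag{7}$$

Substitute $\log(1+byz)=\frac12\log(1-z^2)+by\operatorname{artanh}z$ into (2). This shows that AEM preserves symmetry and acts by
$$\theta_0^+=(1+\lambda-\kappa)\theta_0,\qquad\theta_i^+=(1+\lambda)\theta_i-g_i\quad(i\in\mathcal I),\tag{8}$$
where $g_i=\sum_j\pi_j\rho_{ji}\operatorname{artanh}z_j$ satisfies $|g_i|<1$.

For $i\in\mathcal I$, the normalized coordinates $\xi_i(n)=\theta_i(n)/A_n$ obey
$$\xi_i(n+1)=\xi_i(n)-(\tau_{n+1}-\tau_n)\,g_i(n).\tag{9}$$
So they move at speed $|g_i|$ as measured by the clock.

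We always assume $\theta_0(0)\ne0$. The inequalities $(1-\kappa)(1+\lambda)\le1+\lambda-\kappa\le(1-\kappa)(1+\lambda)^2$ then give
$$(1-\kappa)^n\frac{A_n}{A_0}\le\frac{\theta_0(n)}{\theta_0(0)}\le e^{-\kappa n}\Big(\frac{A_n}{A_0}\Big)^2 .\tag{10}$$

### B. Analysis of the Clock

A coordinate that passes through zero discloses almost nothing, and the buffer must make up the loss. By (10), the buffer can do so at time $n$ only if the gain is exponential in $n$.

**Lemma 2.** *Let $i\in\mathcal I$. Suppose that $\theta_i(n-1)\theta_i(n)\le0$, that $|g_i(n-1)|\le c$, and that $\sigma:=p_ih(c)-\Delta>0$. Then*
$$A_n\ge A_0\,\sigma^{1/4}\,|\theta_0(0)|^{-1/2}\,e^{\kappa n/2}.$$

*Proof.* By (8), $|\theta_i(n)|\le c$. Feasibility and (6) give $\theta_0(n)^2\ge J(m_0(n))\ge\sigma$. Now apply the upper bound in (10). ∎

The next lemma will show that the resulting delays are finite.

**Lemma 3.** *Suppose that $\tau_\infty<\infty$. Then each $\xi_i(n)$ converges, and at least one limit is zero. Suppose further that this holds for exactly one index $i$, and let $B>0$ satisfy $p_ih(B)<\Delta$. Then neither $g_i(n)\ge2\kappa B$ nor $g_i(n)\le-2\kappa B$ can hold for all large $n$.*

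*Proof.* Convergence follows from (9). Since $\tau_\infty<\infty$, we have $A_n\to\infty$, so infinitely many steps are active.

We first check that $D(u^{(n+1)}\Vert u^{(n)})\to0$. By (8), every coordinate satisfies $\operatorname{sgn}(\theta)\,\theta^+\ge|\theta|/2-1$. Its contribution to the divergence is therefore $O(|\theta|e^{-|\theta|})$ for large $|\theta|$. On any bounded range of $\theta$, the contribution tends to zero by Lemma 1(b). This proves the claim.

An active step has $L_u(u^+)=R$. So (3) and (6) give, along the active steps,
$$\sum_{i\in\mathcal I}p_ih(\theta_i(n))=\Delta+J(m_0(n))+o(1).\tag{11}$$
The left side is at most $\log2$, so $\theta_0$ is bounded at these times. Inactive steps shrink $|\theta_0|$. Hence $\theta_0$ is bounded, and (10) gives
$$A_n=O\big((1-\kappa)^{-n}\big).\tag{12}$$

If $\xi_i(\infty)\ne0$, then $h(\theta_i(n))\to0$. So (11) forces at least one zero limit. If $i$ is the only such index, it also forces $|\theta_i(n)|\le B$ after every late active step.

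Suppose that $g_i(n)\ge2\kappa B$ for all large $n$; the other case is symmetric. Put $T_n=\tau_\infty-\tau_n$. Summing (9) gives $\xi_i(n)\ge2\kappa BT_n$. Late inactive steps decrease $\theta_i$, so $\theta_i(n)\le B$ for all large $n$. Therefore
$$2\kappa T_n\le1/A_n=T_{n-1}-T_n .$$
It follows that $T_n=O((1+2\kappa)^{-n})$, and so $A_n\ge1/T_{n-1}=\Omega((1+2\kappa)^n)$. This contradicts (12), because $(1+2\kappa)(1-\kappa)>1$. ∎

## V. Tower Lower Bounds

Let $\operatorname{tow}(0)=1$ and $\operatorname{tow}(\nu+1)=2^{\operatorname{tow}(\nu)}$.

### A. A Tower of Exponential Height

**Theorem 2.** *For every $k\ge4$ there is a source with $|\mathcal X|=4k+6$ and $|\mathcal S|=2k+5$, whose probabilities are rationals of $O(k^3)$ bits, and a strictly positive symmetric start with $|\theta_i(0)|\le2^{O(k^3)}$. For all $R$ in an interval of length $1/(800k)$, this start is feasible and the following hold.*

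*(a) For some $n^\star\ge\operatorname{tow}(2^k)$, we have $f_n>1/10$ for all $n\le n^\star$, and $I(u^{(n^\star)})>R+1/(1000k)$.*

*(b) $f_n<2^{-k}$ for all sufficiently large $n$.*

Almost all the leakage will come from two heavy indices $\alpha$ and $\beta$, and it disappears once $m_\alpha$ has moved from $1$ to $-1$. Before that happens, $2k$ light indices change sign $2^k-1$ times. Each change adds a level to the tower.

*Construction.* Set
$$p=\tfrac1{40k},\quad\varepsilon=2^{-10k^2},\quad\delta=2^{-6k^2},\quad\kappa=\varepsilon^{2k+3},\quad A_0=\kappa^{-2},$$
and take any $\Delta\in[p/10,p/5]$. The set $\mathcal I$ consists of $\alpha$ and $\beta$, each of weight $19/40$, and indices $j+$ and $j-$ for $1\le j\le k$, each of weight $p$.

The labels are $0,\dots,k$, with $\pi_j=\varepsilon^{2j}$ for $j\ge1$ and the remaining mass on $0$. The coefficients $\rho_{ji}$ are defined by
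$$z_0=\tfrac7{20}(m_\alpha+m_\beta),\qquad z_j=\tfrac p2\big(\varepsilon(m_{j+}+m_{j-})-q_j\big)\quad(1\le j\le k),$$
$$q_1=m_\beta,\qquad q_{j+1}=m_{j+}-m_{j-}-m_\beta .$$
They all satisfy $|\rho_{ji}|\le14/19<3/4$. With the convention $z_{k+1}=0$,
$$g_\alpha=\tfrac{14}{19}\pi_0\operatorname{artanh}z_0,\qquad g_{j\pm}=\tfrac12\varepsilon^{2j+1}\big(\operatorname{artanh}z_j\mp\varepsilon\operatorname{artanh}z_{j+1}\big).\tag{13}$$

Define the speeds
$$c_0=\tfrac{14}{19}\pi_0\operatorname{artanh}\tfrac7{10}\in(\tfrac12,1),\qquad c_j=\tfrac12\varepsilon^{2j+1}\operatorname{artanh}\tfrac p2\quad(1\le j\le k).$$
The smallest of them is $c_k\ge4\varepsilon^{2k+2}$. With $\tau^\star=1-2^{-k-1}$, the start is
$$\theta_0(0)=\varepsilon,\qquad\xi_\alpha(0)=c_0\tau^\star,\qquad\xi_\beta(0)=2,\qquad\xi_{j\pm}(0)=\pm2^{-j}c_j .$$

Call $i\in\mathcal I$ *saturated* if $|\xi_i|\ge\varepsilon c_k$. In that case $|\theta_i|\ge1/\varepsilon$, so
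$$|m_i-\operatorname{sgn}\xi_i|\le\varepsilon,\qquad h(\theta_i)\le\varepsilon.\tag{14}$$
All indices in $\mathcal I$ are initially saturated, so the start is strictly feasible by (6). Each step advances the clock by at most $\varepsilon$. Since $g_\alpha\le c_0$ and $|g_\beta|<1$,
$$\xi_\alpha(n)\ge c_0(\tau^\star-\tau_n),\qquad\xi_\beta(n)\ge2-\tau_n.\tag{15}$$

The light indices follow triangle waves of doubling frequency, a familiar device for producing many oscillations from few variables (see, e.g., [10]). Let $V(\tau)=\tau$ on $[-1,1]$ and $V(\tau+2)=-V(\tau)$. Put
$$V_j(\tau)=2^{1-j}V(2^{j-1}\tau),\qquad W_{j\pm}=V_j\pm2^{-j},$$
and let $\mathcal D_j$ be the set of odd multiples of $2^{-j}$. We take $V_1'=1$ on $[0,1]$.

We have $|V(\tau)|=\operatorname{dist}(\tau,2\mathbb Z)$, and $V'(2\tau)=1$ exactly when $|V(\tau)|<\frac12$. Consequently,
$$\min_\pm|W_{j\pm}(\tau)|=\operatorname{dist}(\tau,\mathcal D_j),\qquad V_{j+1}'=\operatorname{sgn}W_{j+}-\operatorname{sgn}W_{j-}-1\ \text{ off }\mathcal D_j.\tag{16}$$
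The following estimate is proved in the Appendix.

**Lemma 4.** *If $\tau_n\le1$ and $1\le j\le k$, then $|\xi_{j\pm}(n)/c_j-W_{j\pm}(\tau_n)|\le\delta$. If in addition $j=1$ or $\operatorname{dist}(\tau_n,\mathcal D_{j-1})\ge\delta$, then $|g_{j\pm}(n)/c_j+V_j'(\tau_n)|\le18\varepsilon$.*

*Proof of Theorem 2.*

*1) The leakage eventually falls.* Suppose that $f_n\ge2^{-k}$ for all $n$, and consider the times with $\tau_n\le1$. By (15), $m_\beta\ge1-\varepsilon$, so $z_0\ge-\varepsilon$. By (7), $2f\le\varepsilon+z_0^2$. Hence $z_0\ge2^{-k}$ and $g_\alpha\ge2^{-k-1}$.

Moreover $\xi_\alpha>-\varepsilon$, since otherwise (14) would give $z_0\le\varepsilon$. When $\xi_\alpha\ge\varepsilon$, we have $z_0\ge\frac7{10}(1-\varepsilon)$, and so $g_\alpha\ge(1-2\varepsilon)c_0$.

Thus $\xi_\alpha$ decreases. The steps that start from $\xi_\alpha\ge\varepsilon$ lower it by at most $c_0\tau^\star+\varepsilon$ in total, and the other steps by at most $2\varepsilon$. By (9),
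$$\tau_n\le\frac{\tau^\star+2\varepsilon}{1-2\varepsilon}+2^{k+2}\varepsilon\le\tau^\star+\delta .$$
Since $\tau^\star+\delta+\varepsilon<1$, this bound holds for all $n$ by induction. So Lemma 3 applies.

We now locate the zero limits. By (15), $\xi_\beta(\infty)\neq0$, and $\xi_\alpha(\infty)=0$ requires $|\tau_\infty-\tau^\star|\le\delta$. By Lemma 4 and (16), $\xi_{j\pm}(\infty)=0$ requires $\operatorname{dist}(\tau_\infty,\mathcal D_j)\le\delta$. It cannot hold for both signs, because $W_{j+}-W_{j-}>2\delta$. The sets $\mathcal D_1,\dots,\mathcal D_k,\{\tau^\star\}$ are at mutual distance at least $2^{-k-1}$. Hence exactly one index $i$ has a zero limit.

For this index, $g_i$ eventually has constant sign and $|g_i|\ge c_k/2$. For $i=\alpha$ this was shown above. For $i=j\pm$ it follows from Lemma 4, since either $j=1$ or $\tau_\infty$ is at distance at least $2^{-j}-\delta$ from $\mathcal D_{j-1}$.

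Take $B=1/\varepsilon$. Then $p_ih(B)<\Delta$ and $2\kappa B\le c_k/2$, which contradicts Lemma 3. Since $f_n$ is non-increasing, (b) follows.

*2) The leakage is large while $\tau_n\le\tau^\star-\delta$.* At such times, (14) and (15) give $m_\alpha,m_\beta\ge1-\varepsilon$. By (7),
$$f_n\ge\pi_0z_0^2/4\ge0.1225\,\pi_0(1-\varepsilon)^2>1/10 .$$
As $2^{-k}<1/10$, part (b) shows that the clock eventually passes $\tau^\star-\delta$. Let $n^\star$ be the last time with $\tau_{n^\star}\le\tau^\star-\delta$.

The value $\tau_{n^\star}$ is at distance at least $2^{-k-2}$ from each of $\mathcal D_1,\dots,\mathcal D_k$. By Lemma 4, (15) and (16), every index in $\mathcal I$ is saturated at time $n^\star$. So (6) gives $I-R\ge(\Delta-\varepsilon)/2>1/(1000k)$.

*3) Counting the iterations.* For $1\le\nu<2^k$, one of the functions $W_{j\pm}$ crosses zero at $\nu2^{-k}$ with slope $\pm1$. By Lemma 4, the corresponding coordinate changes sign at a step $n_\nu<n^\star$ with $|\tau_{n_\nu}-\nu2^{-k}|\le3\delta$.

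Apply Lemma 2 with $c=1$ and $\sigma\ge0.16p\ge\varepsilon^2$. It gives $A_{n_\nu}\ge A_0e^{\kappa n_\nu/2}$, which also holds for $n_0=0$. Every later step advances the clock by at most $1/A_{n_\nu}$. Therefore
$$n_{\nu+1}-n_\nu\ge(2^{-k}-6\delta)A_{n_\nu}\ge2^{-k-1}\kappa^{-2}e^{\kappa n_\nu/2}.$$
The numbers $y_\nu=\kappa n_\nu/2$ thus satisfy $y_0=0$ and $y_{\nu+1}\ge4e^{y_\nu}$. So $y_\nu\ge\operatorname{tow}(\nu+1)$ for $\nu\ge1$, and $n^\star\ge\operatorname{tow}(2^k)$. ∎

*Remark 1.* The iterate $u^{(n^\star)}$ is not stationary. Its constraint is slack, and mixing it with $u^\circ$ with a small weight $\eta$ lowers the leakage by at least $\eta/10$. Thus the time after which the iterates remain nearly stationary is also a tower. We do not claim that every earlier iterate is far from stationarity.

*Remark 2.* Theorem 2 extends to every output size $|\mathcal Y|\ge2$. Split one output letter into copies with fixed proportions. The copies have the same posteriors, so (2) treats them alike, and $f$, $I$ and $\lambda$ are unchanged.

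By monotonicity, (a) and (b) follow from strict inequalities at two finite times. By continuity, they persist on a neighborhood of $(P_{S,X},R,u^{(0)})$. This neighborhood contains strictly positive sources and non-symmetric starts, although it may be extremely small.

### B. A Tower from a Random Symmetric Start

The start in Theorem 2 is tuned and lies very close to the boundary. A tower also arises without either feature.

Let $d$ be even, $\mathcal I=\{1,\dots,d\}$ and $p_i=1/d$. Use a single label, with all its coefficients equal to $\rho$, and set
$$\rho=d^{-3},\qquad\kappa=d^{-2},\qquad\Delta=(\log2-16\rho^4)/d .$$
Here $|\mathcal X|=2d+2$ and $|\mathcal S|=5$.

**Theorem 3.** *Let $d$ be even and sufficiently large. Start AEM at the symmetric mechanism whose vector $(m_0,\dots,m_d)$ is uniform on the feasible part of $(-1,1)^{d+1}$. Then $f_n\to0$ almost surely. However, with probability $1-O(d^{-1/6})$,*
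$$f_n\ge d^{-8}/4\qquad\text{for all }n<\operatorname{tow}(\lfloor d^{1/3}\rfloor).$$

*Proof.* Let $\bar m=\frac1d\sum_{i\ge1}m_i$. All indices in $\mathcal I$ have the same drift $g=\rho\operatorname{artanh}(\rho\bar m)$, and $|g|\le2\rho^2|\bar m|$. Taking $A_0=1$, we get from (9)
$$\xi_i(n)=\theta_i(0)-\psi_n,\qquad\psi_n=\sum_{l<n}g(l)/A_{l+1}.$$

*1) Convergence.* Almost surely $\theta_0(0)\ne0$ and the $\theta_i(0)$ are distinct. Suppose that $f_n\not\to0$. Then $\tau_\infty<\infty$ by Lemma 1(c). By Lemma 3 and distinctness, exactly one index $i$ has $\xi_i(\infty)=0$.

For some $c>0$ and all large $n$, the other $d-1$ coordinates have fixed signs and absolute value at least $cA_n$. Their signs sum to an odd integer, which we may take to be positive by symmetry. Hence
$$d\,\bar m(n)\ge1+m_i(n)-2d\,e^{-cA_n}.\tag{17}$$
In particular $g(n)\ge-2e^{-cA_n}$, and so
$$\theta_i(n)=A_n\sum_{l\ge n}\frac{g(l)}{A_{l+1}}\ge-2\tau_\infty A_ne^{-cA_n}=-o(1).$$
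Returning to (17), we find that eventually $d\,\bar m\ge\frac12$ and $g\ge\rho^2/(2d)$.

Take $B=8\rho^2$. For large $d$ we have $J(\tanh B)>16\rho^4$, that is, $p_ih(B)<\Delta$. Also $2\kappa B=16\rho^2/d^2\le\rho^2/(2d)$. This contradicts Lemma 3.

*2) A typical start.* Put $K=\lfloor d^{1/3}\rfloor$. First let the $m_i(0)$ be independent and uniform on $(-1,1)$. Consider three events.

- The numbers $0,\theta_1(0),\dots,\theta_d(0)$ are pairwise at least $d^{-3}$ apart. By a union bound, this fails with probability $O(1/d)$.
- $|\theta_0(0)|\le d$. This fails with probability $O(e^{-2d})$.
- $|\sum_{i\ge1}\operatorname{sgn}\theta_i(0)|\ge2K+3$. This fails with probability $O(K/\sqrt d)$.

The start is feasible whenever $J(m_0)\ge\log2-\frac1{10}$ and $\frac1d\sum_{i\ge1}J(m_i)\ge\frac1{10}$. Since $\mathbb EJ(m_i)\ge\frac16$, this has probability bounded below by a positive constant. After conditioning on feasibility, all three events therefore hold with probability $1-O(d^{-1/6})$. We assume them from now on.

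*3) Many signs must change.* Suppose that $f_n<d^{-8}/4$. By (7), $|\bar m|\le1/d$ and $J(m_0)\le d^{-6}$. By (6), $\sum_{i\ge1}h(\theta_i)\le2\log2$.

Since $h(\theta_i)\ge(1-|m_i|)\log2$, we get $\sum_{i\ge1}(1-|m_i|)\le2$. Hence $|\sum_{i\ge1}\operatorname{sgn}\theta_i(n)|\le3$. So by time $n$, the sequence $\psi$ has reached or passed at least $K$ of the points $\theta_i(0)$.

*4) Counting the iterations.* Let $n_\nu$ be the first time at which $\psi$ has reached or passed $\nu$ distinct points, and let $n_0=0$. Between $n_\nu$ and $n_{\nu+1}$ it travels at least $d^{-3}/2$, in steps of size at most $2\rho^2/A_{n_\nu}$. Thus $n_{\nu+1}\ge d^3A_{n_\nu}/4$.

For $\nu\ge1$, apply Lemma 2 with $c=2\rho^2$ and $\sigma\ge12\rho^4/d$. It gives $A_{n_\nu}\ge d^{-4}e^{\kappa n_\nu/2}$. So for large $d$, the increasing sequence $y_\nu=\kappa n_\nu/2$ satisfies
$$y_1\ge d/8,\qquad y_{\nu+1}\ge e^{y_\nu}/(8d^3)\ge2^{y_\nu}.$$
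Hence $n\ge n_K\ge\operatorname{tow}(K)$. ∎

## VI. Conclusion

At an exceptional threshold, AEM can converge to a non-stationary point from an open set of starts. With a nonnegative multiplier, it can also keep a constant excess leakage for a tower of exponential height before removing it. Its descent estimate therefore cannot be upgraded to an elementary bound on the time needed to approach the limiting value.

Two questions remain open. We have not shown that a tower occurs with high probability from an unrestricted random start. We have also not decided whether the mechanisms $u^{(n)}$ always converge, which does not follow from the square-summability of increments used in [4].

## Appendix: Proof of Lemma 4

Let $Q(q)=\operatorname{artanh}(pq/2)/\operatorname{artanh}(p/2)$. This function is odd, satisfies $Q(1)=1$, and is $2$-Lipschitz on $[-4,4]$. Since $|q_j|\le3$, equation (13) gives
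$$|g_{j\pm}/c_j+Q(q_j)|\le4\varepsilon+8\varepsilon=12\varepsilon.\tag{18}$$
Define
$$E_j=2\varepsilon+\sup_{n:\,\tau_n\le1}\ \max_\pm\big|\xi_{j\pm}(n)/c_j-W_{j\pm}(\tau_n)\big|.$$
By (9) and the choice of the start,
$$\frac{\xi_{j\pm}(n)}{c_j}-W_{j\pm}(\tau_n)=-\sum_{l<n}\int_{\tau_l}^{\tau_{l+1}}\Big(\frac{g_{j\pm}(l)}{c_j}+V_j'(\tau)\Big)d\tau.\tag{19}$$

*1) The first level.* While the clock is at most $1$, (14) and (15) give $|m_\beta-1|\le\varepsilon$. By (18), the integrand for $j=1$ is at most $14\varepsilon$ in absolute value. Thus $E_1\le16\varepsilon$.

*2) From level $j$ to level $j+1$.* Let $\tau\in[\tau_l,\tau_{l+1})\cap[0,1]$, and suppose that $\operatorname{dist}(\tau,\mathcal D_j)\ge E_j$. By (16), $|W_{j\pm}(\tau)|\ge E_j$. Since $W_{j\pm}$ is $1$-Lipschitz and $\tau-\tau_l\le\varepsilon$,
$$|\xi_{j\pm}(l)/c_j-W_{j\pm}(\tau)|\le E_j-\varepsilon .$$
So both indices $j\pm$ are saturated at time $l$, with the signs of $W_{j\pm}(\tau)$. By (14) and (16), $|q_{j+1}(l)-V'_{j+1}(\tau)|\le3\varepsilon$. Then (18) gives
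$$|g_{(j+1)\pm}(l)/c_{j+1}+V_{j+1}'(\tau)|\le18\varepsilon.\tag{20}$$

The remaining $\tau\in[0,1]$ form a set of measure at most $2^jE_j$. On this set, (18) bounds the integrand by $8$. Hence (19) and $E_j\ge2\varepsilon$ yield
$$E_{j+1}\le20\varepsilon+2^{j+3}E_j\le2^{j+4}E_j .$$

Consequently $E_j\le2^{4k+k(k-1)/2}\varepsilon\le\delta$ for all $j\le k$, which proves the first assertion. The second follows from the first-level bound and from (20) with $l=n$ and $\tau=\tau_n$. ∎
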